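\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}\renewcommand{\thelemma}{EC.\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cost}{\mathrm{Cost}}

\title{\Large Designing Evaluation Bundles for Correlated Service Systems}
\author{Claude}
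\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $K$ service configurations are compared on textual cases, several of them can be run on one case and scored against one human reference. Their outcomes are then correlated, and the evaluator must allocate effort among $2^K-1$ possible bundles. The same question arises in ranking and selection with common random numbers and in best arm identification with correlated arms. We answer it for Gaussian outcomes with arbitrary covariance and arbitrary gaps. If a run costs $c_F$ and a reference costs $c_Y$, the characteristic cost of selection is within a factor of four of $c_FN+c_Y\sigma^2$. Here $N$ is a squared nuclear norm determined by the covariance and the gaps, and $\sigma^2$ is the difficulty of the hardest single comparison. For deciding which configurations meet a standard, the formula is exact when only runs are charged. The bundles that attain these bounds are drawn from a mixture of determinantal point processes and are found in polynomial time. The result extends to a biased LLM judge whose errors are not too strongly correlated with its scores. For an unrestricted judge, approximation within any constant is NP-hard. Finally, we give a selection algorithm that learns the covariance and meets the formula at finite confidence, up to a constant factor and explicit learning terms. Its guarantee also covers all bounded outcome laws. It can reduce the leading cost coefficient from order $K$, as in existing covariance-adaptive bounds, to order $\log^2K$.
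\end{abstract}

\section{Introduction}\label{sec:intro}

A manager choosing among prompts, routing rules or staffing levels evaluates the candidates on a stream of service cases. The candidates often share most of their components, so a case that is hard for one tends to be hard for others. Running several candidates on the same case exploits this dependence. Simulation analysts have long done so through common random numbers.

Textual evidence adds a second reason to share cases. In the model of \citet{ao}, each run of a configuration produces an output and a possibly biased score from a large language model (LLM). One human reference then verifies every output on that case. A set of configurations run together is called a bundle. Those authors express the optimal asymptotic cost as a linear program over bundles, and they attain it when the data law belongs to a known finite family.

However, this does not tell the manager which bundles to use. The program has variables for every subset of configurations, so in practice a short menu must be fixed in advance. The largest experiment of \citet{ao} has 128 independent configurations and a menu of 145 bundles. Under correlation, the choice is harder. Running one configuration on extra cases improves the estimate of every configuration that it helps to predict, and its usefulness depends on what else is run with it. Choosing a bundle thus resembles subset selection in regression, which is intractable in general.

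In this research, we show that the bundle problem nevertheless has an explicit solution. Suppose that any linear combination of the configurations could be measured for the price of one run. The best information matrix would then be the square root of a weighted covariance matrix. Such measurements do not exist, so this appears to give only a lower bound. We prove that the same matrix is \emph{exactly} the information of a mixture of real bundles. The reason is that a determinantal random bundle has expected information $S(S+t^2I)^{-1}$, and the integral of this expression over $t$ is a multiple of $S^{1/2}$.

We make four contributions.

First, we determine the characteristic cost over all bundles for Gaussian outcomes (Theorem~\ref{thm:formula}). For selection it lies between $c_FN+c_Y\sigma^2$ and four times this amount. For comparison with a standard the factor is two, and it is one when $c_Y=0$. The lower bound applies to policies that extend bundles adaptively and revisit old cases. The allocation needs $O(\log K)$ eigendecompositions for any fixed accuracy.

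Second, we determine how far this solution extends to judge scores (Theorem~\ref{thm:judge}). It holds up to a constant whenever the canonical correlation between the scores and their errors is bounded away from one, whatever the bias. Without such a condition, no polynomial-time algorithm approximates the characteristic cost within a constant unless $\mathrm P=\mathrm{NP}$. We also solve the version in which audits depend on an observed case state (Proposition~\ref{prop:states}).

Third, we give a selection algorithm for unknown means and unknown covariance, with a nonasymptotic bound on its expected cost (Theorem~\ref{thm:algorithm}). It needs no list of candidate models or bundles. It is valid for Gaussian outcomes and, with a longer pilot sample, for arbitrary bounded outcomes.

Last, we show that $N$ never exceeds the pairwise complexity of earlier covariance-adaptive methods and can be exponentially smaller (Proposition~\ref{prop:pairwise}).

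\section{Related Literature}\label{sec:related}

Four lines of work bear on these results.

\paragraph{Ranking and selection with common random numbers.}
Classical procedures exploit correlation through the variances of pairwise differences \citep{nelson,kim}. \citet{fu} study optimal allocation under correlated sampling. They solve the case of two systems and approximate the general case. Best linear unbiased estimation from arbitrary groups of correlated models is developed by \citet{schaden} and \citet{croci}, whose allocation programs have one variable per group. To our knowledge, no closed form or polynomial-time constant-factor solution over all bundles was known for general covariance.

\paragraph{Best arm identification with correlated arms.}
Characteristic costs go back to \citet{chernoff}, and we use the change-of-measure argument in the form given by \citet{kaufmann}. The closest bandit result is that of \citet{saad}. They allow any subset of arms to be queried together and adapt to an unknown covariance. Their bounds charge each inferior arm for its easiest comparison with a better arm or a convex combination of arms. Our algorithm has the familiar outer structure of elimination with an experimental design in each phase \citep{fiez}, followed by verification \citep{karnin}.

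\paragraph{Evaluation with LLM judges.}
Prediction-powered inference estimates a mean as a proxy mean plus a residual mean \citep{angelopoulos}, and \citet{zrnic} combine it with the allocation principle of \citet{neyman}. We use this decomposition and take the shared-reference cost model from \citet{ao}. \citet{tolochinsky} use low-rank predictions of a score matrix for valid best-model identification on a fixed benchmark. Our question is the least cost that any use of the dependence can achieve.

\paragraph{Determinantal sampling and optimal design.}
Volume sampling selects columns that compete with the best low-rank approximation \citep{deshpande}. The expected-projection identity that we use is due to \citet{mutny} and \citet{derezinski}. The quantity $N$ is a squared factorization norm of the kind used in private query release \citep{edmonds}. We compute it by a multiplicative design iteration \citep{silvey}, analyzed by the averaging argument of \citet{cohen}. Our new step is to mix determinantal laws across scales so that they realize the optimal information matrix.

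Section~\ref{sec:model} states the model. Section~\ref{sec:estimation} constructs the bundles and the estimator, and Section~\ref{sec:cost} derives the characteristic cost. Section~\ref{sec:algorithm} gives the selection algorithm, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the E-Companion.

\section{Model and Setup}\label{sec:model}

There are $K\ge2$ configurations and an unlimited supply of independent, identically distributed cases. Each case carries a vector $F\in\R^K$ of proxy scores and a vector $Y\in\R^K$ of verified outcomes. We write $R=Y-F$ for the residual and $\theta=\E Y$ for the target. A policy repeatedly takes one of two actions until it stops.
\begin{enumerate}[leftmargin=*]
\item Run a configuration $k$ on a new or an old case, at cost $c_F>0$, and observe $F_k$.
\item Buy the reference of a case that has at least one run, at cost $c_Y\ge0$. This reveals $Y_k$ for every configuration run on that case, earlier or later.
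\end{enumerate}
Every choice may be randomized and may depend on all past observations. A \emph{full evaluation} runs all configurations on a case and buys its reference. It costs $c_0=Kc_F+c_Y$. Setting $F\equiv0$ removes the judge. If also $c_Y=0$, we obtain the usual model of common random numbers.

We consider two decisions. In \emph{selection}, there is a unique best configuration $k^\star$, and the gaps are $\Delta_k=\theta_{k^\star}-\theta_k$. In \emph{feasibility}, the policy reports which configurations exceed given standards $b_k\ne\theta_k$. A policy is \emph{$\delta$-correct} on a class of laws if, under each of them, it stops with a wrong answer with probability at most $\delta$. Throughout, $\delta\in(0,1/2)$.

Each result uses one of the following two assumptions.

\begin{assumption}\label{ass:gauss}
There are vectors $f_k,v_k\in\R^d$ such that $F_k=\mu_k+\ip{f_k}{\xi}$ and $Y_k=\theta_k+\ip{v_k}{\xi}$, where $\xi$ is standard Gaussian in $\R^d$.
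\end{assumption}
This describes every jointly Gaussian law, including those with singular covariance. The judge bias $\mu_k-\theta_k$ is unknown and may differ across configurations.

\begin{assumption}\label{ass:bounded}
The vectors $F$ and $Y$ take values in $[0,1]^K$.
\end{assumption}
This covers binary correctness and bounded ratings with any dependence. Our lower bounds use Assumption~\ref{ass:gauss}. The algorithm works under either assumption.

For a score vector $Z\in\{Y,F,R\}$, define the normalized \emph{contrasts}
\begin{equation}\label{eq:contrast}
G_k(Z)=\frac{\sqrt2\,(Z_{k^\star}-Z_k)}{\Delta_k}\quad(k\ne k^\star),
\qquad\text{or}\qquad
G_k(Z)=\frac{\sqrt2\,Z_k}{\theta_k-b_k}\quad(k\in[K]),
\end{equation}
for selection and feasibility, respectively. Let $\Gamma_Z$ be their covariance matrix. For any positive semidefinite matrix $\Gamma$, put
\begin{equation}\label{eq:N}
N(\Gamma)=\max_{w}\Big(\tr\big[(W^{1/2}\Gamma W^{1/2})^{1/2}\big]\Big)^2,
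\qquad
\sigma^2(\Gamma)=\max_k\Gamma_{kk},
\end{equation}
where $w$ ranges over probability vectors and $W=\operatorname{diag}(w)$. We abbreviate $N_Z=N(\Gamma_Z)$ and $\sigma_Z^2=\sigma^2(\Gamma_Z)$. The first quantity will count runs and the second will count references. They satisfy $\sigma^2\le N\le\rank(\Gamma)\,\sigma^2$. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $A^+$ for the pseudoinverse.

\section{Estimation with Determinantal Bundles}\label{sec:estimation}

This section treats the estimation of $J$ correlated contrasts with a given covariance. It uses second moments only.

\subsection{The information in a bundle}

Write the covariance as $\Gamma=U^\top U$, where $U$ has full row rank and columns $u_1,\dots,u_J$. A contrast with $u_j=0$ is known after one full evaluation, so we leave it out of the construction. For $B\subseteq[J]$, let $P_B$ be the orthogonal projection onto the span of $\{u_j:j\in B\}$. Observing the contrasts in $B$ amounts to observing the standardized case noise through $P_B$.

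An \emph{allocation} assigns $n_B\ge0$ cases to each set $B$. Its information matrix is
\[
M=\sum_Bn_BP_B,
\]
and $u_j^\top M^{-1}u_j$ is the generalized least squares variance for contrast $j$. Since $P_B$ is a projection of rank at most $|B|$,
\begin{equation}\label{eq:budget}
\tr M\le\sum_Bn_B|B|,\qquad \|M\|\le\sum_Bn_B .
\end{equation}
For a probability vector $w$ with positive entries, define
\[
S_w=\sum_jw_ju_ju_j^\top,\qquad \phi(w)=\tr S_w^{1/2},\qquad h_j(w)=u_j^\top S_w^{-1/2}u_j .
\]
The matrices $S_w$ and $W^{1/2}\Gamma W^{1/2}$ have the same nonzero eigenvalues, so $N=\sup_w\phi(w)^2$. Among all matrices with a given trace, the weighted variance $\tr(S_wM^{-1})$ is smallest when $M$ is proportional to $S_w^{1/2}$. Our task is to build this matrix from the projections $P_B$.

\subsection{The determinantal allocation}

We first choose the weights. Start from uniform $w^1$, and for a given number $\ell$ of steps set
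\begin{equation}\label{eq:iteration}
w_j^{i+1}=w_j^i\,\frac{h_j(w^i)}{\phi(w^i)},\qquad w=\frac1\ell\sum_{i=1}^{\ell}w^i .
\end{equation}
Put $L=W^{1/2}\Gamma W^{1/2}$, and let $L_B$ denote its principal submatrices. Given budgets $m,n>0$, let $\alpha=m/\phi(w)$ and $t_0=\pi n/(2\alpha)$, and define
\begin{equation}\label{eq:design}
n_B=\frac{2\alpha}{\pi}\int_0^{t_0}\frac{\det(L_B/t^2)}{\det(I+L/t^2)}\,dt .
\end{equation}
To draw a set with probability $n_B/n$, draw $t$ uniformly from $(0,t_0)$ and then sample the determinantal point process in the integrand. This takes time polynomial in $J$ \citep{hough}. Small values of $t$ give large bundles, and large values give small ones. The determinant favors contrasts that are hard to predict from one another.

\begin{theorem}\label{thm:design}
The allocation \eqref{eq:design} satisfies $\sum_Bn_B=n$ and $\sum_Bn_B|B|\le m$. For every $j$,
\begin{equation}\label{eq:variance}
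u_j^\top M^{-1}u_j\ \le\ \frac{\phi(w)h_j(w)}{m}+\frac{|u_j|^2}{n}\ \le\ \frac{J^{1/\ell}N}{m}+\frac{\sigma^2}{n}.
\end{equation}
Conversely, under every allocation within these two budgets, some contrast has variance at least $\max\{N/m,\ \sigma^2/n\}$.
\end{theorem}

Thus one allocation is nearly optimal for both resources. When cases are plentiful and $\ell$ grows, the two bounds meet at $N/m$.

\subsection{The bundle estimator}

The allocation is continuous and spreads over exponentially many sets. The following estimator implements it with random bundles and one full evaluation. Observe the whole contrast vector $G^0$ on one case. Draw a Poisson number of sets $B_i$ with mean $n$, independently from $(n_B/n)$, and observe $G^i_{B_i}$ on a fresh case for each. With $U_B$ denoting the columns of $U$ in $B$, put
\begin{equation}\label{eq:estimator}
\widehat G=G^0+U^\top M^{-1}\sum_i(U_{B_i}^\top)^+\big(G^i_{B_i}-G^0_{B_i}\big).
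\end{equation}

\begin{proposition}\label{prop:estimator}
If $G$ has any law with $\Cov(G)\preceq\Gamma$, then $\widehat G$ is unbiased for $\E G$, and $\Var(\widehat G_j)\le2u_j^\top M^{-1}u_j$ for every $j$.
\end{proposition}

An upper bound on the covariance is therefore enough. This will allow us to use a pilot estimate.

\section{Information and Cost of Bundle Design}\label{sec:cost}

We now compare the determinantal allocation with all sequential policies. Assumption~\ref{ass:gauss} holds in this section.

\subsection{The characteristic cost}

Let $u_k\in\R^d$ be the coefficient of $\xi$ in $G_k(Y)$. When a policy stops, each case that it used has a \emph{status} $a=(B,A)$, where $B$ is the set of configurations run and $A\in\{0,1\}$ records the audit. The status costs $c_a=c_F|B|+c_YA$. Let $P_a$ project onto the span of $\{f_k:k\in B\}$ if $A=0$, and of $\{f_k,v_k:k\in B\}$ if $A=1$.

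Shifting the mean of $\xi$ to $x$ changes the answer when $\ip{u_k}{x}<-\sqrt2$ for some $k$. A case with status $a$ supplies $|P_ax|^2/2$ units of Kullback--Leibler information against this shift. Requiring one unit against every such alternative gives
\begin{equation}\label{eq:program}
C^\star=\min\Big\{\sum_an_ac_a:\ n_a\ge0,\quad \sum_an_aP_a\succeq u_ku_k^\top\ \text{ for all }k\Big\}.
\end{equation}
This is the Gaussian counterpart of the program of \citet{ao}, with all bundles admitted and no audit floor.

\begin{proposition}\label{prop:lower}
Every policy that is $\delta$-correct on the Gaussian laws with the given covariance satisfies $\E[\Cost]\ge\kl(1-\delta,\delta)\,C^\star$, where $\kl$ is binary relative entropy.
\end{proposition}

Our main result evaluates \eqref{eq:program}.

\begin{theorem}\label{thm:formula}
Suppose $F\equiv0$, and write $N=N_Y$ and $\sigma^2=\sigma_Y^2$. Let $c=c_Y$ for feasibility and $c=c_F+c_Y$ for selection. For every covariance and every mean vector with a unique answer,
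\begin{equation}\label{eq:formula}
c_FN+c_Y\sigma^2\ \le\ C^\star\ \le\ \Big(\sqrt{c_FN}+\sqrt{c\,\sigma^2}\Big)^2 .
\end{equation}
Determinantal allocations approach the upper bound. Moreover, the following hold.
\begin{enumerate}[leftmargin=*]
\item For feasibility, the bounds differ by a factor of at most two. If $c_Y=0$, then $C^\star=c_FN$.
\item For selection, they differ by a factor of at most four. If $c_Y=0$, then $C^\star\le2c_FN$.
\end{enumerate}
\end{theorem}

The loss for selection arises because observing $|B|$ differences takes $|B|+1$ runs. The factor two at $c_Y=0$ is attained by two independent configurations with equal variances. The loss vanishes when many comparisons matter. For $c_Y=0$, \eqref{eq:formula} gives $C^\star/(c_FN)\to1$ whenever $N/\sigma^2\to\infty$.

\subsection{Value and difficulty of judge scores}

With a judge, unaudited bundles can estimate the proxy means while audited bundles estimate the residual means. This suggests the cost
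\begin{equation}\label{eq:V}
V=c_F(N_F+N_R)+c_Y\sigma_R^2 .
\end{equation}
Let $\rho$ be the largest correlation between a linear function of $F$ and a linear function of $R$, with $\rho=0$ if either vector is constant.

\begin{theorem}\label{thm:judge}
Under Assumption~\ref{ass:gauss}, the following hold.
\begin{enumerate}[leftmargin=*]
\item For both decisions, $\tfrac12(1-\rho^2)V\le C^\star\le8V$.
\item For selection with unrestricted rational $f_k$, $v_k$, $\theta$ and prices, it is NP-hard to approximate $C^\star$ within any constant factor.
\end{enumerate}
\end{theorem}

A judge that is calibrated up to an unknown bias, in the sense that $\E[Y\mid F]-F$ is constant, has $\rho=0$. Part~1 then determines the cost within a universal constant. The scores may also be rescaled before they are used, since nonzero factors do not change $C^\star$. Part~2 shows that some condition is needed. In its construction, a sparse combination of cheap proxy scores predicts an expensive outcome, and finding that combination is hard.

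\subsection{State-dependent audits}

Suppose that each case has a state $g$ in a finite set, such as a topic or a predicted difficulty. The state is visible at no cost before any run and has known probability $p_g>0$. Let $F\equiv0$, and let Assumption~\ref{ass:gauss} hold within each state, with its own unknown means and its own covariance. Let $\Gamma_g$ be the conditional covariance of the contrasts \eqref{eq:contrast}. The program \eqref{eq:program} now has one block for each state, and the block of $u_k$ in state $g$ carries the factor $p_g$.

\begin{proposition}\label{prop:states}
In this model, Proposition~\ref{prop:lower} and \eqref{eq:formula} hold with
\[
N=\max_w\Big(\sum_gp_g\tr\big[(W^{1/2}\Gamma_gW^{1/2})^{1/2}\big]\Big)^2,\qquad
\sigma^2=\max_w\Big(\sum_gp_g\sqrt{\tr(W\Gamma_g)}\Big)^2 .
\]
\end{proposition}

This is a matrix form of Neyman allocation. Runs are divided among states according to a nuclear norm, and references according to a Frobenius norm. With one contrast, both reduce to the standard deviation.

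\section{Selection Algorithm}\label{sec:algorithm}

We now drop all knowledge of the means and the covariance. The subroutine $\textsc{Estimate}(a,(t_k),\beta)$ estimates the differences $\theta_a-\theta_k$ for a given anchor $a$, to given tolerances $t_k\le1$, with failure probability $\beta$. Let $t=\min_kt_k$, and set
\[
(\eta,n_0)=
\begin{cases}
\big(0,\ \lceil24K+48\log(8/\beta)\rceil\big)&\text{under Assumption~\ref{ass:gauss}},\\[2pt]
\big(\sqrt K\,t,\ \lceil24\sqrt K\,t^{-1}\log(8K/\beta)\rceil\big)&\text{under Assumption~\ref{ass:bounded}}.
\end{cases}
\]
The subroutine has three steps and always uses fresh cases.
\begin{enumerate}[leftmargin=*]
\item Fully evaluate $2n_0$ pilot cases. For $Z\in\{F,R\}$, form
\[
\widehat\Sigma_Z=2\eta I+\frac1{n_0}\sum_{i=1}^{n_0}(Z^{2i}-Z^{2i-1})(Z^{2i}-Z^{2i-1})^\top .
\]
\item For each $Z$, take the contrasts $2(Z_a-Z_k)/t_k$, with covariance $\widehat\Gamma$ computed from $\widehat\Sigma_Z$. Form \eqref{eq:design} with $\ell=\lceil\log_2K\rceil$, $m=16\phi(w)\max_jh_j(w)$ and $n=16\sigma^2(\widehat\Gamma)$. A set $B$ is observed by running $B\cup\{a\}$, with an audit only when $Z=R$.
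\item For each $Z$, compute $2\lceil4\log(4K/\beta)\rceil+1$ independent copies of \eqref{eq:estimator} and take coordinatewise medians. For each $k$, return $t_k/2$ times the sum of its two medians.
\end{enumerate}

\begin{algorithm}[H]
\caption{Determinantal selection}\label{alg:main}
For $j=1,2,\dots$, make the following attempt. Abandon it if its next action would take its cost above $2^jc_0$.
\begin{enumerate}[leftmargin=*]
\item Set $\mathcal A=[K]$. For $r=1,2,\dots$, while $|\mathcal A|>1$:
\begin{enumerate}
\item Choose $a\in\mathcal A$. Call \textsc{Estimate} for $k\in\mathcal A\setminus\{a\}$, with tolerance $2^{-r-2}$ and $\beta=1/(32r^2)$. Call the results $d_k$, and set $d_a=0$.
\item Remove every $k$ with $d_k-\min_{i\in\mathcal A}d_i>2^{-r}$, and record $t_k=2^{-r-2}$.
\end{enumerate}
\item Let $\widehat k$ be the survivor. Call $\textsc{Estimate}(\widehat k,(t_k)_{k\ne\widehat k},\,2^{-j-3}\delta)$. If the result for each $k$ exceeds $t_k$, \textbf{return} $\widehat k$.
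\end{enumerate}
\end{algorithm}

Step~1 finds a candidate and the scale of each gap at constant confidence. Step~2 certifies the candidate with a single allocation fitted to all the gaps. Each allocation and each bundle takes a number of arithmetic operations polynomial in $K$.

\begin{theorem}\label{thm:algorithm}
Algorithm~\ref{alg:main} is $\delta$-correct on all laws satisfying the assumption for which it is tuned. Suppose also that $\theta\in[0,1]^K$, that all $F_k$ and $Y_k$ have variance at most one, and that $\Delta=\min_{k\ne k^\star}\Delta_k>0$. Put
\[
H=\lceil\log_2(2/\Delta)\rceil,\qquad \Lambda=\log(1/\delta)+H\log(KH).
\]
Then, with $V$ from \eqref{eq:V} and a universal constant $C$,
\[
\E[\Cost]\le
\begin{cases}
C\big[(V+c_0)\Lambda+c_0KH\big]&\text{under Assumption~\ref{ass:gauss}},\\[2pt]
C\big(V+c_0\sqrt K/\Delta\big)\Lambda&\text{under Assumption~\ref{ass:bounded}}.
\end{cases}
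\]
\end{theorem}

Consider a Gaussian instance with $V\ge Kc_0$ and $\delta\le1/4$. By Proposition~\ref{prop:lower} and Theorem~\ref{thm:judge}, the algorithm is within a factor
\[
O\!\left(\frac1{1-\rho^2}\Big[1+\frac{H\log(KH)}{\log(1/\delta)}\Big]\right)
\]
of every $\delta$-correct policy, including policies that know the covariance. For bounded outcomes, $V$ grows as $\Delta^{-2}$ when the gaps shrink together, while the pilot term grows as $\Delta^{-1}$.

\section{Illustrative Examples}\label{sec:examples}

We first check the formula on familiar cases. If $\Gamma$ is diagonal, then $N=\sum_k\Gamma_{kk}$, which is the usual sum over independent comparisons. For two feasibility decisions with unit variances, correlation $\varrho$ and common margin $\Delta$, symmetry and concavity give
\[
N=2\big(1+\sqrt{1-\varrho^2}\big)/\Delta^2 .
\]
The same factor appears in survey sampling on two occasions with partial overlap \citep{cochran}.

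We next compare $N$ with the pairwise complexity
\[
N_{\rm pair}=\sum_{k\ne k^\star}\ \min_{j:\,\theta_j>\theta_k}\frac{2\Var(Y_j-Y_k)}{(\theta_j-\theta_k)^2},
\]
which is, up to constants and logarithms, the variance term in the bounds of \citet{saad}.

\begin{proposition}\label{prop:pairwise}
For selection, $N_Y\le N_{\rm pair}$ on every instance. Now let $K$ be a power of two and index the configurations by $k=0,\dots,K-1$. Let $Y_k=\theta_k+K^{-1/2}(\xi_1+\dots+\xi_k)$, and let $\theta_0-\theta_k=\Delta>0$ for $k\ge1$. Then
\[
N_{\rm pair}=\frac{K-1}{\Delta^2},\qquad N_Y\le\frac{2(\log_2K)^2}{\Delta^2}.
\]
In this example, allowing comparisons with convex combinations does not reduce $N_{\rm pair}$.
\end{proposition}

The example represents ordered settings, such as staffing levels, in which neighbors respond similarly to a case. The contrasts have a nonsingular covariance, and the policy is given no structure on the means. The number of runs needed per unit of information is still polylogarithmic in $K$.

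\section{Conclusions and Discussion}\label{sec:conclusion}

The exponentially large problem of choosing evaluation bundles has a spectral solution for Gaussian outcomes, and determinantal sampling implements it. Three practical lessons follow.

First, runs and references need not be traded against each other. Up to constants, one plan uses only the references required by the hardest single comparison and only the runs that would be required if references were free.

Second, a plan should mix bundle sizes. A few large bundles tie the configurations together. Many small bundles of dissimilar configurations then measure the variation that they share. A close competitor may need few runs of its own.

Third, calibration of the judge has computational value. Unknown bias is harmless, but unrestricted dependence between scores and errors makes the best plan hard to compute.

The results have limits. The formula is exact for feasibility with $c_Y=0$, and otherwise holds within the stated factors. All runs have the same price. If prices differ by at most a factor $\kappa$, the approximation factors grow by at most $\kappa$. Our lower bounds are Gaussian, and a particular bounded law may allow further savings through nonlinear prediction or output-dependent audits. We have not shown that the learning terms in Theorem~\ref{thm:algorithm} are optimal.

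\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}
\section*{Electronic Companion}

We first record the properties of $N$ and then prove the results in order. The letter $C$ denotes universal constants.

\section{Notation and Auxiliary Results}

We use three elementary facts about a positive semidefinite matrix $M$. First, $uu^\top\preceq M$ holds exactly when $u$ lies in the range of $M$ and $u^\top M^+u\le1$. Second, the set of such $u$ is convex and symmetric, because it is defined by $|\ip ux|\le(x^\top Mx)^{1/2}$ for all $x$. Third,
\begin{equation}\label{eq:sum}
yy^\top\preceq M\ \text{ and }\ zz^\top\preceq M'\quad\Longrightarrow\quad(y+z)(y+z)^\top\preceq2(M+M').
\end{equation}

\begin{lemma}\label{lem:weights}
The weights \eqref{eq:iteration} satisfy $h_j(w)\le J^{1/\ell}\sqrt N$ for every $j$.
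\end{lemma}

\begin{proof}
We have $\sum_jw_jh_j(w)=\tr(S_w^{-1/2}S_w)=\phi(w)$ and $h_j>0$. Hence every iterate is a positive probability vector. Telescoping and $\phi\le\sqrt N$ give
\[
\prod_{i=1}^\ell h_j(w^i)=\frac{w_j^{\ell+1}}{w_j^1}\prod_{i=1}^\ell\phi(w^i)\le JN^{\ell/2}.
\]
By Jensen's inequality, it now suffices to show that $\log h_j$ is convex. For positive definite $A$,
\[
1/(u_j^\top A^{-1}u_j)=\min\{x^\top Ax:\ip{u_j}x=1\}.
\]
This function of $A$ is positive and concave, so $u_j^\top A^{-1}u_j$ is log-convex. Moreover,
\[
h_j(w)=\frac2\pi\int_0^\infty u_j^\top(S_w+t^2I)^{-1}u_j\,dt .
\]
Sums and integrals of log-convex functions are log-convex by H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem:N}
Let $\Gamma$ be the Gram matrix of $u_1,\dots,u_J$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $N(\Gamma)=\min\{\tr M: M\succeq u_ju_j^\top\text{ for all }j\}$. In particular, $\sigma^2\le N\le\rank(\Gamma)\sigma^2$.
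\item $N$ and $\sigma^2$ are homogeneous of degree one and monotone in $\Gamma$. Each satisfies the inequality $N(\Gamma+\Gamma')\le2N(\Gamma)+2N(\Gamma')$.
\item If each vector of a second family has the form $\sum_j\lambda_ju_j$ with $\sum_j|\lambda_j|\le b$, then its values of $N$ and $\sigma^2$ are at most $b^2$ times those of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M$ be feasible and let $w$ be a probability vector. The range of $M$ contains that of $S_w$, and $\tr(S_wM^+)\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\tr S_w^{1/2}=\tr\big[M^{1/2}(M^+)^{1/2}S_w^{1/2}\big]\le(\tr M)^{1/2}\big(\tr(S_wM^+)\big)^{1/2}.
\end{equation}
Thus $N\le\tr M$. Conversely, work on the span of the nonzero $u_j$ and take $w$ from Lemma~\ref{lem:weights}. The matrix $J^{1/\ell}\sqrt N\,S_w^{1/2}$ is feasible and has trace at most $J^{1/\ell}N$. Let $\ell\to\infty$. The minimum is attained by compactness. The last claim holds because every feasible $M$ has $\|M\|\ge\sigma^2$, while $\sigma^2$ times the projection onto the span is feasible.

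(b) Homogeneity and monotonicity follow from \eqref{eq:N} and the monotonicity of eigenvalues. For a sum, realize the two families in orthogonal spaces and apply \eqref{eq:sum} and (a). The claim for $\sigma^2$ is immediate.

(c) If $M$ is feasible for the first family, then $b^2M$ is feasible for the second by convexity and symmetry. The claim for $\sigma^2$ is the triangle inequality.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:estimation}}

\subsection{Proof of Theorem~\ref{thm:design}}

\begin{proof}
Write $S=S_w$. We first derive the known expected-projection identity. Every square matrix $X$ satisfies $\det(I+X)=\sum_B\det X_B$, where the empty determinant is one. Thus the integrand in \eqref{eq:design} is a probability law $\mathbb P_t$ on sets, and $\sum_Bn_B=2\alpha t_0/\pi=n$. Differentiating the determinant identity in the entries of $X$ gives
\[
\adj(I+X)=\sum_{B\ne\varnothing}\adj(X_B),
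\]
where each term on the right is padded with zeros. Take $X=A^\top A=L/t^2$ with $A=UW^{1/2}/t$, and multiply by $A$ on the left and $A^\top$ on the right.

If the columns of $A_B$ are independent, then $A_B\adj(X_B)A_B^\top=\det(X_B)P_B$. Otherwise $A_B^\top A_B\adj(X_B)=0$, so $A_B\adj(X_B)=0$ and the same equality holds. Dividing by $\det(I+X)$ gives
\[
\sum_B\mathbb P_t(B)P_B=A(I+A^\top A)^{-1}A^\top=S(S+t^2I)^{-1}.
\]
Integrating over $t$, we obtain $M=\psi(S)$, where
\[
\psi(x)=\frac{2\alpha}\pi\int_0^{t_0}\frac{x\,dt}{x+t^2}=\frac{2\alpha}{\pi}\sqrt x\,\arctan\frac{t_0}{\sqrt x}\ \le\ \alpha\sqrt x .
\]
Only linearly independent sets have positive weight, and these have $\tr P_B=|B|$. Hence $\sum_Bn_B|B|=\tr M\le\alpha\phi(w)=m$.

The function $1/s-\cot s$ increases on $(0,\pi/2]$ to the value $2/\pi$. Therefore $1/\arctan y\le2/\pi+1/y$ for $y>0$, which gives $1/\psi(x)\le1/(\alpha\sqrt x)+1/n$. Consequently,
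\begin{equation}\label{eq:inverse}
M^{-1}\preceq\frac{S^{-1/2}}{\alpha}+\frac In .
\end{equation}
This proves the first inequality in \eqref{eq:variance}. Lemma~\ref{lem:weights} and $\phi(w)\le\sqrt N$ prove the second.

For the converse, suppose that all variances are at most $s$. Then $sM\succeq u_ju_j^\top$ for all $j$. Lemma~\ref{lem:N}(a) and \eqref{eq:budget} give $sm\ge N$ and $sn\ge\sigma^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:estimator}}

\begin{proof}
Since $\Cov(G)\preceq U^\top U$, the vector $G-\E G$ lies in the range of $U^\top$ almost surely. Hence $G^i=\E G+U^\top\zeta_i$, where $\zeta_i=(UU^\top)^{-1}U(G^i-\E G)$ is centered and has covariance at most $I$. The $i$th summand in \eqref{eq:estimator} equals $P_{B_i}(\zeta_i-\zeta_0)$. With $z=M^{-1}u_j$,
\[
\widehat G_j-\E G_j=\Big\langle u_j-\sum_iP_{B_i}z,\ \zeta_0\Big\rangle+\sum_i\ip{P_{B_i}z}{\zeta_i}.
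\]
Given the sets, these terms are independent and centered. The estimator is therefore unbiased, and
\[
\Var(\widehat G_j)\le\E\Big|u_j-\sum_iP_{B_i}z\Big|^2+\E\sum_i|P_{B_i}z|^2 .
\]
The compound Poisson vector $\sum_iP_{B_i}z$ has mean $Mz=u_j$, and its covariance has trace $\sum_Bn_B|P_Bz|^2=z^\top Mz$. Both terms on the right thus equal $u_j^\top M^{-1}u_j$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:cost}}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
We may assume that the expected cost is finite, so the policy stops almost surely. Compare the true law with the law in which every $\xi_i$ has mean $x$. Condition on the policy's random seed, and reveal the observed scalars one at a time. Up to a fixed constant, each is $\ip y{\xi_i}$, where the case $i$ and the vector $y$ are determined by the past.

Let $\mathcal L_i$ be the span of the vectors already measured on case $i$. By induction, the past determines the projection of $\xi_i$ onto $\mathcal L_i$. Given the past, the components orthogonal to these spans are independent across cases and retain their original Gaussian laws. Let $e$ be the unit vector along the component of $y$ orthogonal to $\mathcal L_i$, with $e=0$ if $y\in\mathcal L_i$. The conditional divergence of the next scalar is then $\ip ex^2/2$.

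On a case with final status $a$, the nonzero vectors $e$ form an orthonormal basis of the range of $P_a$. Let $\bar n_a$ be the expected number of such cases, and let $M=\sum_a\bar n_aP_a$. By the chain rule, the divergence between the two laws of any finite initial part of the record is at most $x^\top Mx/2$.

Suppose $\ip{u_k}x<-\sqrt2$. The originally correct answer is then wrong under the shifted law. Apply data processing to the event that the policy has returned this answer within a given number of steps, and let that number grow. This gives $x^\top Mx/2\ge\kl(1-\delta,\delta)$. By homogeneity and continuity, $x^\top Mx\ge\kl(1-\delta,\delta)\ip{u_k}x^2$ for every $x$. Hence $\bar n_a/\kl(1-\delta,\delta)$ is feasible in \eqref{eq:program}. Finally, $\E[\Cost]=\sum_a\bar n_ac_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

\begin{proof}
Since $F\equiv0$, an unaudited status has $P_a=0$, and an audited status has rank at most $|B|$. A feasible allocation with matrix $M$ therefore costs at least $c_F\tr M+c_Y\|M\|$. Lemma~\ref{lem:N}(a) gives the lower bound.

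For the upper bound, we may assume that some $u_k\ne0$. Apply Theorem~\ref{thm:design} on the span of the $u_k$. Implement a nonempty set $B$ of contrasts by an audited case on which we run $B$ for feasibility, or $B\cup\{k^\star\}$ for selection. The range of its projection contains $u_k$ for all $k\in B$, so $P_a\succeq P_B$. The resulting allocation costs at most $c_Fm+cn$. It is feasible whenever
\[
J^{1/\ell}N/m+\sigma^2/n\le1 .
\]
The infimum of $c_Fm+cn$ under this constraint is $\big((J^{1/\ell}c_FN)^{1/2}+(c\sigma^2)^{1/2}\big)^2$. Letting $\ell\to\infty$ proves \eqref{eq:formula}.

Part~1 follows from $(\sqrt y+\sqrt z)^2\le2(y+z)$. For Part~2, $\sigma^2\le N$ shows that both $c_FN$ and $c\sigma^2$ are at most $c_FN+c_Y\sigma^2$. If $c_Y=0$, then $|B|+1\le2|B|$ also bounds the cost by $2c_Fm$, and we may let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:judge}}

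\begin{proof}
\textit{Part 1.} Put $r_k=v_k-f_k$. Write $u_k=u_k^F+u_k^R$ for the coefficient vectors of $G_k(F)$ and $G_k(R)$. Apply the preceding construction to the $u_k^F$ with unaudited cases and to the $u_k^R$ with audited cases. The latter is possible because an audited span contains $r_k$ for every configuration run. Up to an arbitrarily small excess, the two allocations cost at most $4c_FN_F$ and $4(c_FN_R+c_Y\sigma_R^2)$. By \eqref{eq:sum}, twice their sum is feasible. Thus $C^\star\le8V$.

For the lower bound, assume $\rho<1$. Let $\mathcal F$ and $\mathcal R$ be the spans of the $f_k$ and of the $r_k$. For $f\in\mathcal F$ and $r\in\mathcal R$,
\[
|f+r|^2\ge|f|^2+|r|^2-2\rho|f||r|\ge(1-\rho^2)\max\{|f|^2,|r|^2\}.
\]
Hence $Q_F(f+r)=f$ and $Q_R(f+r)=r$ define linear maps on $\mathcal F+\mathcal R$ with squared norms at most $1/(1-\rho^2)$. Extend them by zero on the orthogonal complement.

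Let $M=\sum_an_aP_a$ be feasible. Then $Q_RMQ_R^\top\succeq u_k^R(u_k^R)^\top$ for all $k$. The matrix $Q_RP_aQ_R^\top$ vanishes for an unaudited status. For an audited status, it has rank at most $|B|$ and norm at most $1/(1-\rho^2)$. Taking traces and norms and using Lemma~\ref{lem:N}(a), the allocation has at least $(1-\rho^2)N_R$ runs and at least $(1-\rho^2)\sigma_R^2$ audits. Likewise, $Q_FP_aQ_F^\top$ has rank at most $|B|$ for every status, so there are at least $(1-\rho^2)N_F$ runs. Therefore
\[
C^\star\ge(1-\rho^2)\big(c_F\max\{N_F,N_R\}+c_Y\sigma_R^2\big)\ge\tfrac12(1-\rho^2)V .
\]

\textit{Part 2.} We use the following result of \citet{bellare}, in the form applied to linear systems by \citet{arora}. Fix an integer $\gamma>1$. Given sets $T_1,\dots,T_q\subseteq[d]$ and an integer $s\ge1$, it is NP-hard to distinguish two cases. In the first, at most $s$ of the sets partition $[d]$. In the second, every cover of $[d]$ uses at least $\gamma s$ sets.

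Put $z=\gamma s$, and let $e_0,\dots,e_d$ be orthonormal. Take configurations $0,\dots,q$, prices $c_F=1$ and $c_Y=z$, and
\[
\theta_0=1,\quad v_0=e_0,\quad f_0=\frac{e_0}z+\sum_{i=1}^de_i;\qquad
\theta_k=0,\quad v_k=0,\quad f_k=\sum_{i\in T_k}e_i\quad(k\ge1).
\]
Every contrast vector equals $\sqrt2\,e_0$. In the first case, the unaudited bundle formed by configuration $0$ and the partition has $e_0$ in its span. Giving it weight two shows $C^\star\le2(s+1)\le4s$.

In the second case, we claim that $c_a\ge z|P_ae_0|^2$ for every status. This is clear if $a$ is audited or $|B|\ge z$. Otherwise the sets $T_k$ with $k\in B\setminus\{0\}$ miss some element $i$. Then $e_0-e_i/z$ is orthogonal to $f_k$ for all $k\in B$, so $|P_ae_0|\le1/z$, and the claim follows. Every feasible allocation thus costs at least $z\,e_0^\top Me_0\ge2\gamma s$. The two cases differ by the factor $\gamma/2$, and $\gamma$ is arbitrary.
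\end{proof}

\subsection{Proof of Proposition~\ref{prop:states}}

\begin{proof}
Shift the mean of $\xi$ separately in each state. The state law does not change, so the proof of Proposition~\ref{prop:lower} applies in the direct sum of the state spaces. Let $u_{kg}$ be the block of $u_k$ in state $g$, including the factor $p_g$, and put $S_g=\sum_kw_ku_{kg}u_{kg}^\top$.

A feasible matrix has diagonal blocks $M_g$ with $\sum_g\tr(S_gM_g^+)\le1$. In each block, use \eqref{eq:cs} and $\tr S_g\le\|M_g\|\tr(S_gM_g^+)$. The Cauchy--Schwarz inequality over $g$, followed by maximization over $w$, gives $\sum_g\tr M_g\ge N$ and $\sum_g\|M_g\|\ge\sigma^2$. This proves the lower bound.

For the upper bound, discard zero contrasts and work in each block on the span of its vectors. The proof of Lemma~\ref{lem:weights} applies to $\phi=\sum_g\tr S_g^{1/2}$ and $h_k=\sum_gu_{kg}^\top S_g^{-1/2}u_{kg}$, since sums preserve log-convexity. It gives weights with $h_k\le J^{1/\ell}\sqrt N$. Applying it again to the one-dimensional vectors $|u_{kg}|$ gives numbers $s_g$, positive on the nonzero blocks, with
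\[
\sum_gs_g\le\sigma,\qquad \sum_g|u_{kg}|^2/s_g\le J^{1/\ell}\sigma\quad\text{for all }k.
\]
In state $g$, use \eqref{eq:design} with the first weights, $\alpha=m/\sqrt N$ and $ns_g/\sigma$ cases. The total budgets are at most $m$ and $n$. By \eqref{eq:inverse}, each variance is at most $J^{1/\ell}(N/m+\sigma^2/n)$. The proof ends as for Theorem~\ref{thm:formula}.
\end{proof}

\section{Proof of the Result in Section~\ref{sec:algorithm}}

We first analyze one call of the subroutine. Let $V'$ be the quantity \eqref{eq:V} for the contrasts of that call, under the true covariances.

\begin{lemma}\label{lem:estimate}
There is a pilot event such that, with probability at least $1-\beta$, this event holds and all results of \textsc{Estimate} are within their tolerances. Given any pilot in this event, the expected cost of the call is at most
\[
C(V'+c_0)\log(2K/\beta)+Cc_0K\qquad\text{or}\qquad C(V'+c_0\sqrt K/t)\log(2K/\beta),
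\]
under Assumption~\ref{ass:gauss} or Assumption~\ref{ass:bounded}, respectively.
\end{lemma}

\begin{proof}
Let $\Sigma_Z=\Cov(Z)$. The pilot event is
\begin{equation}\label{eq:pilot}
\Sigma_Z+\eta I\preceq\widehat\Sigma_Z\preceq4(\Sigma_Z+\eta I),\qquad Z\in\{F,R\}.
\end{equation}
The vectors $D_i=(Z^{2i}-Z^{2i-1})/\sqrt2$ are independent and centered with covariance $\Sigma_Z$.

Under Assumption~\ref{ass:gauss}, standardize them on the range of $\Sigma_Z$. A standard Gaussian matrix with $n_0$ rows and at most $K\le n_0$ columns has all singular values within $\sqrt K+s$ of $\sqrt{n_0}$, except with probability $2e^{-s^2/2}$ \citep{davidson}. For $s^2=2\log(8/\beta)$, we have $(\sqrt K+s)^2\le n_0/12$. Thus the standardized sample covariance has eigenvalues in $[1/2,2]$, except with probability $\beta/4$.

Under Assumption~\ref{ass:bounded}, $|D_i|^2\le2K$. With $Q=\Sigma_Z+\eta I$, the matrices $Q^{-1/2}(D_iD_i^\top+\eta I)Q^{-1/2}$ are positive semidefinite, have mean $I$, and have norm at most $b=3\sqrt K/t$. By the matrix Chernoff inequality \citep{tropp}, their average has eigenvalues in $[1/2,2]$, except with probability $2Ke^{-n_0/(8b)}\le\beta/4$. In both cases, \eqref{eq:pilot} fails with probability at most $\beta/2$.

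Condition on a pilot satisfying \eqref{eq:pilot}. Theorem~\ref{thm:design} gives $u_j^\top M^{-1}u_j\le1/8$. By Proposition~\ref{prop:estimator} and Chebyshev's inequality, each copy of each coordinate errs by more than one with probability at most $1/4$. By Hoeffding's inequality, each median does so with probability at most $\beta/(4K)$. A union bound over fewer than $2K$ medians proves accuracy.

Since $J^{1/\ell}\le2$, we have $m\le32N(\widehat\Gamma)$, and also $n\le16N(\widehat\Gamma)$. One copy has expected cost at most $c_0+c_F(m+n)$, plus $c_Yn$ when $Z=R$. By \eqref{eq:pilot}, $\widehat\Gamma$ is at most four times the true contrast covariance plus a positive semidefinite matrix with rank at most $K$ and diagonal at most $32\eta/t^2$. Lemma~\ref{lem:N}(a,b) bounds the expected cost of one copy by $C\{V'+c_0(1+\eta/t^2)\}$. Multiply by the number of copies and add the pilot cost $2n_0c_0$.
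\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

\begin{proof}
\textit{Correctness.} If the call in Step~2 is accurate and the attempt returns $\widehat k$, then $\theta_{\widehat k}>\theta_k$ for every other $k$. This call uses fresh cases. The error probability is therefore at most $\sum_j2^{-j-3}\delta\le\delta$.

\textit{One attempt.} Consider attempt $j$ without its cost cap. Say that a call succeeds if its pilot event holds and its results are accurate. All calls succeed with probability at least $1-\sum_r1/(32r^2)-1/16\ge7/8$.

Suppose that the calls through phase $r$ succeed and that $k^\star\in\mathcal A$ at its start. Then $d_k-\min_id_i$ is within $2^{-r-1}$ of $\Delta_k$. Thus $k^\star$ is retained, a removed configuration has $\Delta_k>2^{-r-1}$, and a retained one has $\Delta_k\le3\cdot2^{-r-1}$. Since all gaps are at most one, induction shows that every configuration entering phase $r$ has $\Delta_k\le3\cdot2^{-r}$. Step~1 therefore ends by phase $H$ with $\widehat k=k^\star$ and
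\[
2t_k<\Delta_k\le12t_k\qquad(k\ne k^\star).
\]
If the call in Step~2 also succeeds, the attempt returns $k^\star$.

Now consider any call whose predecessors in the attempt have succeeded. Its tolerances are at least $\Delta/16$, and each of its contrasts satisfies $\Delta_a,\Delta_k\le12t_k$. With $G_{k^\star}=0$,
\[
\frac{2(Z_a-Z_k)}{t_k}=\frac{\sqrt2}{t_k}\big(\Delta_kG_k(Z)-\Delta_aG_a(Z)\big).
\]
The absolute coefficients sum to at most $24\sqrt2$, so $V'\le CV$ by Lemma~\ref{lem:N}(c).

Put $(X,X')=(V+c_0,\ c_0KH)$ under Assumption~\ref{ass:gauss}, and $(X,X')=(V+c_0\sqrt K/\Delta,\ 0)$ under Assumption~\ref{ass:bounded}. Sum Lemma~\ref{lem:estimate} over at most $H+1$ calls. The expected cost of the attempt, restricted to the event that all calls succeed, is at most
\[
T_j=C_1\{X(\Lambda+j)+X'\}
\]
for a universal $C_1\ge1$. If $2^jc_0\ge8T_j$, Markov's inequality shows that the capped attempt returns with probability at least $3/4$.

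\textit{All attempts.} The variance bounds and Lemma~\ref{lem:N}(a) give $V\le Cc_0/\Delta^2$. Hence $\log_2(T_0/c_0)\le C\Lambda$. For $j=\lceil\log_2(T_0/c_0)\rceil+i$ with $i\ge1$, we have $2^jc_0\ge2^iT_0$. Since $\Lambda\ge1$, we also have $T_j\le(1+j/\Lambda)T_0\le C(1+i)T_0$. Thus $2^jc_0\ge8T_j$ for all $j\ge j_0$, for some $j_0$ with $2^{j_0}c_0\le CT_0$. Attempts are independent, so
\[
\E[\Cost]\le\sum_{j\le j_0}2^jc_0+\sum_{j>j_0}4^{-(j-j_0)}2^jc_0\le3\cdot2^{j_0}c_0\le CT_0 .\qedhere
\]
\end{proof}

\section{Proof of the Result in Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:pairwise}]
Represent the covariance of $Y$ by vectors $v_k$. Let $j(k)$ attain the minimum for $k$ in $N_{\rm pair}$, and put
\[
y_k=\frac{\sqrt2\,(v_{j(k)}-v_k)}{\theta_{j(k)}-\theta_k}.
\]
The path $k,j(k),j(j(k)),\dots$ ends at $k^\star$. By telescoping, $u_k$ is a convex combination of the $y_i$ along this path, with weights $(\theta_{j(i)}-\theta_i)/\Delta_k$. The matrix $\sum_iy_iy_i^\top$ dominates each $y_iy_i^\top$, and hence each $u_ku_k^\top$. Its trace is $N_{\rm pair}$, so Lemma~\ref{lem:N}(a) gives $N_Y\le N_{\rm pair}$.

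In the example, only configuration $0$ is better than $k$, and $\Var(Y_0-Y_k)=k/K$. Summation gives $N_{\rm pair}=(K-1)/\Delta^2$. A convex combination with weight $\lambda>0$ on configuration $0$ exceeds $k$ in mean by $\lambda\Delta$. Its coefficient on each of $\xi_1,\dots,\xi_k$ is at most $(1-\lambda)/\sqrt K$. The variance of its difference from $Y_k$ is therefore at least $\lambda^2k/K$, and the ratio does not improve.

Let $q=\log_2K$. For $i=1,\dots,q$, split $[K]$ into $2^i$ equal consecutive blocks. Associate with each block $T$ the vector $y_T=K^{-1/2}\sum_{s\in T}e_s$. The matrix $M=\sum_Ty_Ty_T^\top$ has trace $q$. By binary expansion, each $v_k$ is a sum of at most $q$ distinct block vectors, so $v_kv_k^\top\preceq qM$ by the Cauchy--Schwarz inequality. Since $u_k=-\sqrt2\,v_k/\Delta$, Lemma~\ref{lem:N}(a) gives $N_Y\le2q^2/\Delta^2$.
\end{proof}

\end{document}
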